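# A primal-dual interior point algorithm below the $\sqrt n$ bound for monotone linear complementarity problems of bounded treewidth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang and Xu solve a monotone horizontal linear complementarity problem of order $n$, from a well-centered strictly feasible point, in about $2\sqrt n\log(n\mu^0/\varepsilon)$ full modified-Newton steps. Under the same starting assumption, we lower the exponent $1/2$ for problems of fixed bandwidth or fixed treewidth. Our deterministic algorithm takes $O(n^{1/2-c}\log^2 n\,\log(n\mu^0/\varepsilon))$ Newton steps, each on an auxiliary linear system of order $O(n)$, where $c>0$ and the hidden constant depend only on the width. For problems without structure we improve only the leading constant, from $2$ to $1/\sqrt2$.**

***Index Terms*—horizontal linear complementarity problem, interior-point algorithm, full-Newton step, treewidth, complexity bound.**

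## I. INTRODUCTION

Given $M,N\in R^{n\times n}$ and $q\in R^n$, the horizontal linear complementarity problem (LCP) asks for $x,s\in R^n$ with

$$Mx+Ns=q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

Throughout, the problem is monotone:

$$M\Delta x+N\Delta s=0\ \Rightarrow\ \Delta x^T\Delta s\ge0. \tag{2}$$

Kojima, Mizuno and Yoshise [2] obtained an interior-point method (IPM) for monotone LCP with $O(\sqrt n)$ iterations per digit of accuracy. Zhang and Xu [1] reached the bound $2\sqrt n\log(n\mu^0/\varepsilon)$ with full steps along the direction of Darvay [3]. Recently Ma, Végh and Vladu [4] improved the dependence on the handicap for sufficient matrices, but their bound is still of order $\sqrt n$ in the monotone case.

Smaller iteration counts are known under special structure. Lee and Sidford [5] replaced $n$ by the rank in linear optimization, up to logarithms, and Vladu [6] obtained the exponent $1/3$ for M-matrices. Neither result covers general banded problems. For linear optimization with small treewidth, Dong, Lee and Ye [7] achieved nearly linear total time by making the iterations cheap, and their iteration count keeps the factor $\sqrt n$. Jiang, Kyng and Zöcklein [8] use few outer iterations for general linear optimization, each with a long sequence of coordinate steps.

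We reduce the number of successive Newton steps. Assume the starting condition of [1], let $\varepsilon\le n\mu^0/2$, and fix an integer $w\ge1$. Suppose the indices are split into $k$ blocks of size at most $b$, each interacting with the others through at most $w$ dimensions. Theorem 12 gives the bound

$$O\!\left(\left(\sqrt k+\sqrt b\;k^{\frac12-\frac1{8w+2}}\right)\log^2n\,\log\frac{n\mu^0}{\varepsilon}\right).$$

Each step solves an auxiliary linear system of order $O(kb)$. For fixed bandwidth or treewidth we obtain the exponent $\frac12-\frac1{8w+4}$ in $n$ (Corollary 14), and in the banded case each step costs $O(n)$ operations. We know of no published exponent below $1/2$ for these classes. For arbitrary monotone problems we do not improve the order $\sqrt n$. There Theorem 13 only replaces $2\sqrt n$ by $\sqrt{n/2}+1$, for the algorithm of [1] itself.

Eliminating the interior of each block leaves $k$ convex functions of at most $w$ variables. A smoothed path for their sum takes about $\sqrt k$ steps. Evaluating the functions takes about $\sqrt b$ steps, so the direct combination gives $\sqrt{kb}\ge\sqrt n$ again. We show that the values needed in the next $T$ steps can be tabulated in advance, and that few tables ever need renewal.

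Several ingredients are borrowed. Target following is from [3], [9]. The smoothing is that of the entropic barrier of Bubeck and Eldan [10], and blockwise approximate centrality is from Lee, Song and Zhang [11]. Dong et al. [12], the work closest in method, combine low-dimensional barriers with lazy oracle calls to bound the total number of calls. Bounding the movement of the iterates through monotonicity is classical; see [8].

Section II recalls the central path and the modified-Newton step. Section III derives the new direction, and Section IV states the algorithm. Section V contains the complexity analysis, Section VI treats banded and tree-like problems, and Section VII concludes.

Products, quotients, roots and maxima of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm. For $H\succ0$ we write $|z|_H=\|H^{-1/2}z\|$. The letter $C$ and the $O$-notation denote constants depending only on $w$. We assume $n\ge2$ and exact real arithmetic, including elementary functions and rounding to integers.

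## II. PRELIMINARY

### A. The central path

If (1) has a strictly feasible point, then for every $\mu>0$ exactly one strictly feasible pair satisfies $xs=\mu e$ [13], [14]. It is called the $\mu$-center. As in [1], put

$$\sigma(x,s;\mu)=\left\|e-\sqrt{xs/\mu}\right\|.$$

We are given a strictly feasible $(x^0,s^0)$ and $\mu^0>0$ with $\sigma(x^0,s^0;\mu^0)\le1/2$.

### B. The modified-Newton direction

Let $(x,s)$ be strictly feasible and $t>0$ a target vector. In this subsection only, $v=\sqrt{xs}$. The modified-Newton direction solves

$$M\Delta x+N\Delta s=0,\qquad s\Delta x+x\Delta s=2v(t-v). \tag{3}$$

This system has a unique solution by (2). The choice $t=\sqrt\mu\,e$ gives the direction of [1]. The following estimate is essentially that of [1], [3].

*Lemma 1:* Let $\sigma=\|t-v\|/t_{\min}<1$. Then the full step is strictly feasible, and the new vector $v^+$ satisfies

$$v^+\le t,\qquad \|t-v^+\|\le t_{\min}\big(1-\sqrt{1-\sigma^2}\big).$$

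*Proof:* Put $d_x=v\Delta x/x$, $d_s=v\Delta s/s$ and $u=(d_x-d_s)/2$. We have $d_x+d_s=2(t-v)$ and $d_x^Td_s\ge0$, so $\|u\|\le\sigma t_{\min}$. The new point $x^+=x(t+u)/v$, $s^+=s(t-u)/v$ is positive, and $(v^+)^2=t^2-u^2$. Hence

$$0\le t-v^+=\frac{u^2}{t+v^+}\le\frac{u^2}{t_{\min}(1+\sqrt{1-\sigma^2})}.$$

Now use $\|u^2\|\le\sigma^2t_{\min}^2$. ∎

*Lemma 2:* Consider a strictly feasible pair of a monotone LCP of order $n'$. Suppose the components of its vector $v^0$ and of a target $t^*$ lie in $[1/P,P]$, where $P\ge2$. For $0<\delta<1/2$, after $O(\sqrt{n'}\log P+\log(1/\delta))$ full steps we have $\|t^*-v\|\le\delta t^*_{\min}$.

*Proof:* Use the targets $\max(v^0,\kappa e)$ with $\kappa$ rising from $v^0_{\min}$ to $P$. Then use $\max(t^*,\kappa e)$ with $\kappa$ falling from $P$ to $t^*_{\min}$. Change $\kappa$ by a relative amount $1/(5\sqrt{n'})$ per step, or less at the ends.

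Each change moves the target by at most $0.2\,t_{\min}$ in norm, and the new $t_{\min}$ is at least $0.8$ times the old one. By Lemma 1, a step takes $\sigma\le1/2$ to $\sigma\le0.14$. Since $(0.14+0.2)/0.8<1/2$, the bound $\sigma\le1/2$ persists. At the final target, each further step replaces $\sigma$ by at most $\sigma^2$. ∎

### C. The width of a partition

For an index set $S$, let $E_S$ consist of the columns of $M$ and of $N$ indexed by $S$. A partition $S_1,\dots,S_k$ of $\{1,\dots,n\}$ has *width at most $w$* if there are subspaces $U_j$ with

$$\operatorname{range}E_{S_j}\cap\operatorname{range}E_{S_j^c}\subseteq U_j,\qquad \dim U_j\le w. \tag{4}$$

For example, (4) holds when at most $w$ equations involve both $S_j$ and its complement. From now on such a partition and the $U_j$ are given, with $1\le|S_j|\le b$.

## III. NEW SEARCH DIRECTION

### A. A scaled centering problem

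Suppose $\sigma(x,s;\mu)\le1/2$. We aim directly at the $\mu/2$-center. Let $v=\sqrt{xs/\mu}$, whose components lie in $[1/2,3/2]$, and let $D=\operatorname{diag}\sqrt{x/s}$. Write a new point as

$$x^+=\sqrt\mu\,D(v+d_x),\qquad s^+=\sqrt\mu\,D^{-1}(v+d_s). \tag{5}$$

Put $\xi=(d_x,d_s)$, $\zeta^0=(v,v)$ and $E=[MD,\ ND^{-1}]$. The point (5) satisfies the linear equations exactly when $E\xi=0$.

The $\mu/2$-center corresponds to a vector $\xi^*$ that minimizes

$$\Psi(\xi)=2(v+d_x)^T(v+d_s)-e^T\log(\zeta^0+\xi)$$

over $\ker E$, because $2a-\log a$ is smallest at $a=1/2$. At $\xi^*$, monotonicity gives

$$v^T(v+d_x)+v^T(v+d_s)\le v^Tv+n/2<3n.$$

As the products $(v+d_x)(v+d_s)$ all equal $1/2$ there, it follows that

$$e^T(\zeta^0+\xi^*)\le6n,\qquad \zeta^0+\xi^*\ge e/(12n). \tag{6}$$

Let $\xi_j$, $\zeta^0_j$ and $E_j$ be the parts belonging to $S_j$, and define

$$Y_j=\{\xi_j:E_j\xi_j\in U_j\},\qquad Z_j=\ker E_j.$$

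Let the rows of $R_j$ be an orthonormal basis of $Y_j\cap Z_j^\perp$. There are $w_j\le w$ of them. Put $R=\operatorname{diag}(R_j)$ and $W=R(\ker E)$. By (4),

$$\ker E=\{\xi:\ \xi_j\in Y_j\text{ for all }j,\ R\xi\in W\}. \tag{7}$$

The product $d_x^Td_s$ need not be convex on $Y_j$, so we correct it. Let $C_0$ be a large absolute constant, and set $\alpha=1/(C_0n^4)$ and $\Lambda=C_0^3n^{14}$. Define the quadratic forms

$$B_j(\xi_j)=2d_{x,j}^Td_{s,j}+\alpha\|\xi_j\|^2,\qquad K_j(z)=\min\{B_j(\xi_j):\xi_j\in Y_j,\ R_j\xi_j=z\}.$$

The matrix of $B_j$ has norm at most 2, and (2) gives $B_j\ge\alpha\|\cdot\|^2$ on $Z_j$. Thus the minimum exists and $|K_j(z)|\le(2+4/\alpha)\|z\|^2$.

The form $B_j-K_j\circ R_j$ is nonnegative on $Y_j$, hence convex there. By (2) and (7), the form $K(y)=\sum_jK_j(y_j)$ is nonnegative on $W$, hence convex there.

Let

$$\Omega_j=\{\xi_j\in Y_j:\ \zeta^0_j+\xi_j>0,\ e^T(\zeta^0_j+\xi_j)\le6n\},$$

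$$\psi_j(\xi_j)=B_j(\xi_j)-K_j(R_j\xi_j)+2(\zeta^0_j)^T\xi_j-e^T\log(\zeta^0_j+\xi_j),$$

$$\varphi_j(z)=\min_{\xi_j\in\Omega_j}\Big\{\psi_j(\xi_j)+\tfrac\Lambda2\|R_j\xi_j-z\|^2\Big\}. \tag{8}$$

Each $\varphi_j$ is finite and convex on $R^{w_j}$. On $\Omega_j$ we have $\|\xi_j\|\le9n$ and $\psi_j\ge-n^{O(1)}$, and $\psi_j(0)=O(n)$. So for some $P=n^{O(1)}$, $P\ge1$,

$$\big|\varphi_j(z)-\tfrac\Lambda2\|z\|^2\big|\le P(1+\|z\|). \tag{9}$$

The *master problem* is

$$\min_{y\in W}F(y),\qquad F(y)=\sum_j\varphi_j(y_j)+K(y).$$

Blocks with $w_j=0$ contribute constants and are ignored in the master steps below.

*Lemma 3:* For $0<\delta<1$, a point attaining the minimum (8) to within $\delta$ is found by $O(\sqrt b\log(n(1+\|z\|)/\delta))$ full modified-Newton steps on a monotone LCP of order at most $2b+1$.

*Proof:* In the variable $\zeta=\zeta^0_j+\xi_j$, the objective is $g(\zeta)-e^T\log\zeta$, where $g$ is quadratic and convex on $\zeta_j^0+Y_j$. Consider the LCP in the pairs $(\zeta,\chi)$ and $(\zeta_0,\chi_0)$ with linear equations

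$$\zeta-\zeta_j^0\in Y_j,\qquad \zeta_0=6n-e^T\zeta,\qquad \chi-\chi_0e-\nabla g(\zeta)\in Y_j^\perp.$$

It is monotone, since $\Delta\zeta^T\Delta\chi+\Delta\zeta_0\Delta\chi_0=\Delta\zeta^T\nabla^2g\,\Delta\zeta\ge0$. A strictly feasible point is

$$\zeta=\zeta_j^0,\qquad \chi_0=1+\|\nabla g(\zeta_j^0)\|,\qquad \chi=\nabla g(\zeta^0_j)+\chi_0e.$$

Its complementary products lie between $1/2$ and $n^{O(1)}(1+\|z\|)$.

At any strictly feasible point, use the gradient inequality for $g$ together with $\chi_i\zeta_i'-\log\zeta_i'\ge1+\log\chi_i$ for $\zeta_i'>0$. This shows that the objective exceeds its minimum by at most

$$\sum_i\big(\zeta_i\chi_i-1-\log(\zeta_i\chi_i)\big)+\zeta_0\chi_0.$$

Apply Lemma 2 with the target $(1,\dots,1,\delta')$, where $\delta'$ is a small constant multiple of $\sqrt\delta$. The displayed quantity becomes $O(\delta'^2)$, hence at most $\delta$. ∎

*Lemma 4:* Let $y\in W$ minimize $F$ to within $\alpha$, and let each $\xi_j$ attain $\varphi_j(y_j)$ to within $\alpha/k$. Then

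$$\hat\xi=\xi+R^T(y-R\xi) \tag{10}$$

gives, through (5), a strictly feasible pair with $\sigma(x^+,s^+;\mu/2)\le1/2$.

*Proof:* By (7), $\hat\xi\in\ker E$. Put $\psi=\sum_j\psi_j$, $G=\nabla\psi(\xi^*)$ and $\rho=\|y-R\xi\|=\|\hat\xi-\xi\|$. By (6), $\xi_j^*\in\Omega_j$, $\|\xi^*\|\le9n$ and $\|G\|=O(C_0n^5)$. Comparing $y$ with $R\xi^*$ gives

$$\psi(\xi)-\psi(\xi^*)+K(y)-K(R\xi^*)+\tfrac\Lambda2\rho^2\le2\alpha.$$

The logarithms make $\psi$ strongly convex on $\prod_j\Omega_j$ with modulus $1/(36n^2)$, and $K$ is convex on $W$. Moreover, $\psi+K\circ R$ equals $\Psi+\alpha\|\cdot\|^2$ up to a constant, and $\xi^*$ is stationary for $\Psi$ on $\ker E$. Therefore

$$G^T(\hat\xi-\xi^*)+\nabla K(R\xi^*)^T(y-R\xi^*)=2\alpha(\xi^*)^T(\hat\xi-\xi^*).$$

Combining these facts,

$$\frac{\|\xi-\xi^*\|^2}{72n^2}+\frac\Lambda2\rho^2\le2\alpha+\|G\|\rho+18\alpha n\big(\|\xi-\xi^*\|+\rho\big).$$

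Young's inequality now yields

$$\frac{\|\xi-\xi^*\|^2}{144n^2}+\frac\Lambda4\rho^2=O\Big(\frac1{C_0n^4}\Big).$$

For large $C_0$ this implies $\|\hat\xi-\xi^*\|\le1/(24n)$. By (6), the vector of relative deviations of $\zeta^0+\hat\xi$ from $\zeta^0+\xi^*$ has norm at most $1/2$. So the new pair is positive. A geometric mean lies between its two arguments, so the proximity is also at most $1/2$. ∎

### B. A smoothed Newton direction

Take $\lambda>0$ and $p_j\in R^{w_j}$. Let $V_j(z)$ be $\lambda(\varphi_j(z)-p_j^Tz)$ minus its minimum value. Denote by $m_j$ and $H_j$ the mean and covariance of the density proportional to $\exp(-V_j)$. A pair $(\tilde m,\tilde H)$ is an *$\eta$-estimate* of $(m,H)$ if

$$|\tilde m-m|_H\le\eta,\qquad(1-\eta)H\preceq\tilde H\preceq(1+\eta)H.$$

We increase $\lambda$ while keeping each $y_j$ near $m_j$ and maintaining

$$y\in W,\qquad p+\nabla K(y)\in W^\perp. \tag{11}$$

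Since $K\ge0$ on $W$, any two solutions of (11) satisfy

$$(y'-y)^T(p'-p)\le0. \tag{12}$$

Block $j$ carries an estimate $(\tilde m_j,\tilde H_j)$ and an allowance $a_j\ge0$. Its correction is

$$r_j=\kappa_j(\tilde m_j-y_j),\qquad \kappa_j=\min\{1,\ a_j/|\tilde m_j-y_j|_{\tilde H_j}\},$$

with $\kappa_j=1$ if $\tilde m_j=y_j$. The new direction solves

$$\Delta y\in W,\qquad \Delta p+\nabla K(\Delta y)\in W^\perp,\qquad \Delta y_j-\lambda\tilde H_j\Delta p_j=r_j\quad(1\le j\le k). \tag{13}$$

This square system has order at most $2kw$. It is nonsingular, because $\Delta y^T\Delta p\le0$ forces $\Delta p=0$ and $\Delta y=0$ when $r=0$. The length $\ell_j$ of the step in block $j$ is given by

$$\ell_j^2=|\Delta y_j|^2_{\tilde H_j}+\lambda^2\Delta p_j^T\tilde H_j\Delta p_j=|r_j|_{\tilde H_j}^2+2\lambda\Delta y_j^T\Delta p_j.$$

Summing over $j$ and using (12), we get

$$\|\ell\|\le\|a\|. \tag{14}$$

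### C. Some more basic results

We drop the index $j$ here. We use the following fact of Lovász and Vempala [15, Theorem 5.14]. A log-concave density with mean zero and identity covariance is bounded above everywhere, and bounded away from zero on the ball of radius $1/9$, by constants depending only on the dimension.

*Lemma 5:* Put $c_0=1/9$. Then $V(z)\le C$ whenever $|z-m|_H\le c_0$, and $V(z)\ge|z-m|_H/C-C$ for all $z$. In coordinates with $H=I$, we have $1/C\le\int\exp(-V)\le C$.

*Proof:* Take coordinates with $m=0$ and $H=I$. The maximum of the density is $1/\int\exp(-V)$, so the first and last claims follow from the quoted fact. Let $C'$ bound $V$ on the ball. The convex set $\{V\le C'+1\}$ contains the ball and has bounded volume, so it has bounded diameter. Convexity along rays from the origin gives the second claim. ∎

*Lemma 6:* Let primes refer to parameters $(p',\lambda')$. Put $\kappa=\lambda'/\lambda-1$ and $\delta=\lambda\|H^{1/2}(p'-p)\|+|\kappa|$. If $\delta\le1/C$, then

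$$|m'-m-\lambda H(p'-p)|_H\le C(\delta^2+|\kappa|),\qquad(1-C\delta)H\preceq H'\preceq(1+C\delta)H.$$

*Proof:* Take $m=0$ and $H=I$. The new density is proportional to $\exp(-V)\exp(u^Tz-\kappa V)$, where $u=\lambda'(p'-p)$. By Lemma 5, $\|z\|\le C(1+V)$. So for small $\delta$,

$$\exp(u^Tz-\kappa V)=1+u^Tz+O\big((\delta^2+|\kappa|)\exp(V/2)\big).$$

Integrate against $\exp(-V)$ times $1$, $z$ and $zz^T$. The remainders are $O(\delta^2+|\kappa|)$ by Lemma 5, and normalization gives both claims. ∎

*Lemma 7:* For every $\eta>0$ there is $h=h(w,\eta)>0$ with the following property. Suppose $|\bar m-m|_H\le1$ and $H/2\preceq\bar H\preceq2H$. Consider the grid

$$\{\bar m+h\bar H^{1/2}\iota:\ \iota\text{ integral},\ \|\iota\|\le h^{-2}\}.$$

For each grid point $z$, let $f_z$ be within $h$ of $\lambda(\varphi(\tilde z)-p^T\tilde z)$ for some $\tilde z$ with $|\tilde z-z|_{\bar H}\le h$. Then the mean and covariance of the distribution on the grid with weights $\exp(-f_z)$ form an $\eta$-estimate.

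*Proof:* Take $m=0$ and $H=I$. For $z$ in the cell of a grid point, let $\tilde z$ be the point attached to that grid point. Outside all cells put $\tilde z=z$. Then $\|\tilde z-z\|\le c_0\delta$ with $\delta=O(h)$. Convexity, $V\ge0$ and the first claim of Lemma 5 give

$$V((1-\delta)z)-C\delta\le V(\tilde z)\le V(z/(1-\delta))+C\delta.$$

The same bounds hold for $V(z)$. A change of variables in the two outer functions shows that

$$\int(1+\|z\|^2)\,\big|\exp(-V(\tilde z))-\exp(-V(z))\big|\,dz=O(h).$$

It remains to discard the region outside the cells, move the mass of each cell to its grid point, and allow the error in $f_z$. By Lemma 5, each operation changes the moments of order at most two by $O(h)$. Take $h$ small. ∎

## IV. GENERIC PRIMAL-DUAL IPM FOR LCP

The constants $\eta$ and $C_1$ are fixed in Lemma 8. They determine $h$ by Lemma 7, and $C_2$ is fixed in Lemma 10. Put

$$\gamma=\frac{\eta}{2C_1\sqrt k},\qquad T=\big\lfloor k^{1/(8w+2)}\big\rfloor,\qquad\lambda_0=\frac1{(C_3P)^2},\qquad\lambda_1=\frac{C_3k}{\alpha},$$

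where $C_3$ is a sufficiently large constant. Note that $1\le T\le\sqrt k$.

A *table* for block $j$, made from its current estimate, lists the values of $\varphi_j$ to within $h/(2\lambda_1)$ at the points

$$\tilde m_j+\frac{\tilde H_j^{1/2}\iota}{C_2T^2},\qquad \iota\text{ integral},\quad\|\iota\|\le C_2^2T^4.$$

It has $O(T^{4w})$ entries. The *age* of a table is the sum of $\ell_j+\gamma$ over the steps taken since it was made.

Entries are computed by Lemma 3 in batches of at most $k$. A batch may contain many entries for the same block. Its auxiliary problems form a direct sum, so one step for the whole batch is one system of the form (3), of order at most $k(2b+1)$.

A *Newton step* means either such a batch step or a *master step*, which solves (13).

```
Input: a partition of width at most w; an accuracy ε > 0;
       a strictly feasible (x⁰,s⁰) and μ⁰ with σ(x⁰,s⁰;μ⁰) ≤ 1/2.
begin
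  x := x⁰;  s := s⁰;  μ := μ⁰;
  while xᵀs > ε do
    form R_j and K_j for all j;
    y := 0;  p := 0;  a := 0;  λ := λ₀;  i := 0;
    m̃_j := 0;  H̃_j := I/(λ₀Λ) for all j;
    while λ < λ₁ do
      if T divides i, make a new table for each block
        that has none for this μ, or whose table has age > 1;
      solve (13);  y := y + Δy;  p := p + Δp;
      a := ℓ/2 + C₁γe;  λ := (1+γ)λ;  i := i + 1;
      update each estimate by Lemma 7, taking the old estimate
        as (m̄,H̄) and rounding grid points to table points;
    end
    evaluate all φ_j(y_j) to within α/k, in one batch;
    update (x,s) by (10) and (5);  μ := μ/2;
  end
end
```

Updating the estimates takes $O(1)$ table lookups and arithmetic operations per block. Forming $R_j$ and $K_j$ is linear algebra in at most $2b$ unknowns, done once for each value of $\mu$.

## V. COMPLEXITY ANALYSIS

Subsections A–D concern one execution of the inner loop. Clearly (11) holds throughout.

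### A. Proximity after one master step

Let $\rho_j=|y_j-m_j|_{H_j}$. We maintain

$$\|a\|\le\eta,\qquad\rho_j\le4\eta+a_j/2\quad(1\le j\le k). \tag{15}$$

*Lemma 8:* There are $C_1\ge1$ and $0<\eta\le c_0/10$, depending only on $w$, with the following property. If (15) holds and the current estimates are $\eta$-estimates, then (15) holds after the step.

*Proof:* By (14), $\|\ell\|\le\eta$. Hence $\|a^+\|\le\eta/2+C_1\gamma\sqrt k=\eta$.

Fix a block and omit its index. We first show that

$$|y+r-m|_H\le4\eta. \tag{16}$$

The left side is at most $(1-\kappa)\rho+\kappa\eta$. This suffices when $\kappa=1$ or $\rho\le4\eta$. Otherwise $\kappa\ge a\sqrt{1-\eta}/(\rho+\eta)$, so

$$\kappa(\rho-\eta)\ge\tfrac35a\sqrt{1-\eta}\ge a/2,$$

and (16) follows from (15).

Next, $y^+=y+r+\lambda\tilde H\Delta p$ and $|\lambda(\tilde H-H)\Delta p|_H\le2\eta\ell$. Apply Lemma 6 with $\delta\le2\ell+\gamma$, and use $\ell,\gamma\le\eta$. We obtain

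$$\rho^+\le\big(1+C(\ell+\gamma)\big)\big(4\eta+C\eta\ell+C\gamma\big)\le4\eta+C'(\eta\ell+\gamma),$$

where $C'\ge1$ depends only on $w$. Choose $\eta\le1/(4C')$ and $C_1=2C'$. Then $\rho^+\le4\eta+a^+/2$. ∎

We also take $\eta$ so small that, by Lemma 6, an $\eta$-estimate before a step meets the conditions on $(\bar m,\bar H)$ in Lemma 7 after it.

Observe that (15) gives $\rho_j\le c_0/2$. By Lemma 5,

$$V_j(z)\le C\quad\text{whenever }|z-y_j|_{H_j}\le c_0/2. \tag{17}$$

### B. Proximity changes after $T$ steps

Lemma 6 alone would allow a covariance to change exponentially in $T$. Monotonicity gives a polynomial bound, which keeps the tables small.

*Lemma 9:* Consider at most $T$ consecutive steps satisfying the hypotheses of Lemma 8. Let unprimed and primed symbols refer to their beginning and end. For every block $j$ and every $z$,

$$|m_j'-m_j|_{H_j}\le CT^2,\qquad \frac{|z|_{H_j}}{CT^2}\le|z|_{H_j'}\le CT^2|z|_{H_j}.$$

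*Proof:* We have $\lambda\le\lambda'\le2\lambda$. Put

$$\pi_j=p_j'-p_j,\qquad A_j=\lambda\pi_j^T(y_j'-y_j),$$

and let $L_j$ be the sum of $\ell_j+\gamma$ over these steps. Then $\sum_jA_j\le0$ by (12), and $\|L\|\le T(\eta+\gamma\sqrt k)\le T$.

Suppose $V_j(z)\le C$ and $V'_j(z')\le C$. Omitting the index $j$,

$$\varphi(z)-p^Tz\le\varphi(z')-p^Tz'+C/\lambda, \tag{18}$$

$$\varphi(z')-p'^Tz'\le\varphi(z)-p'^Tz+C/\lambda'.$$

Adding gives $\lambda\pi^T(z'-z)\ge-2C$. By (17), we may minimize the left side over the ellipsoids of radius $c_0/2$ about $y$ and $y'$. This yields

$$A_j\ge\frac{c_0\lambda}2\Big(\|H_j^{1/2}\pi_j\|+\|(H'_j)^{1/2}\pi_j\|\Big)-C. \tag{19}$$

We claim that $A_j\ge-CL_j^2$. If $L_j>1$, this follows from (19). If $L_j\le1$, Lemma 6 shows that all intermediate covariances of block $j$ agree up to a constant factor. Then $|y_j'-y_j|_{H_j}$ and $\lambda\|H_j^{1/2}\pi_j\|$ are both $O(L_j)$, and the claim follows again.

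Consequently,

$$A_j\le-\sum_{j'\ne j}A_{j'}\le CT^2.$$

By (19), both $\lambda\|H_j^{1/2}\pi_j\|$ and $\lambda\|(H_j')^{1/2}\pi_j\|$ are $O(T^2)$.

Now let $|z-m|_H\le c_0$. Using (18) with $z'=y'$, we find

$$V'(z)\le C+\lambda'\pi^T(y'-y)+\lambda'\pi^T(y-z)\le CT^2.$$

Lemma 5 therefore gives $|z-m'|_{H'}\le CT^2$. Thus the $H$-ellipsoid of radius $c_0$ about $m$ lies in the $H'$-ellipsoid of radius $CT^2$ about $m'$. The same argument applies with the two ends exchanged. These two inclusions prove the lemma. ∎

### C. Validity of the tables

*Lemma 10:* If $C_2$ and $C_3$ are large enough, all estimates in the algorithm are $\eta$-estimates, and (15) always holds.

*Proof:* Initially $p=0$. In the variable $u=\sqrt{\lambda_0\Lambda}\,z$, inequality (9) gives

$$\big|\lambda_0\varphi_j(z)-\tfrac12\|u\|^2\big|\le(1+\|u\|)/C_3.$$

For large $C_3$, the first two moments in $u$ are therefore as close as we wish to those of the standard Gaussian. Hence the initial estimates are valid, and (15) holds with $y=0$ and $a=0$.

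Suppose the estimates are valid before step $i'$. Lemma 8 gives (15) up to and including $i'$. Let $i$ be the largest multiple of $T$ below $i'$.

After the renewals at step $i$, the table of block $j$ has age at most 1. By Lemma 6, the estimate from which it was made and the true pair at step $i$ have comparable norms and centers at bounded distance. Lemma 9 then compares that estimate with the true pair $(m_j,H_j)$ at step $i'$. Their norms agree within a factor $CT^2$, and their centers are at distance at most $CT^2$.

The grid points of Lemma 7 lie within $H_j$-distance $C/h$ of $m_j$. In the norm of the table, they lie within $CT^2/h$ of its center, whereas the table has radius $C_2T^2$. In the norm $|\cdot|_{H_j}$, the cells of the table have diameter at most $C/C_2$.

Thus, for $C_2$ large in terms of $w$ and $h$, every grid point rounds to a table point as required in Lemma 7. The stored values are accurate enough because $\lambda\le2\lambda_1$. Hence the new estimates are valid, and induction completes the proof. ∎

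### D. Duality gap of the master problem

*Lemma 11:* At every step, $F(y)\le\min_WF+Ck/\lambda$. Moreover, all points at which the functions $\varphi_j$ are evaluated have norm $n^{O(1)}$.

*Proof:* Let $y'\in W$. By (17),

$$\varphi_j(y_j')\ge\varphi_j(y_j)+p_j^T(y_j'-y_j)-C/\lambda.$$

Sum over $j$, add the gradient inequality for $K$ on $W$, and use (11). This proves the first claim.

In particular, $F(y)\le F(0)+Ck/\lambda_0$. Since $K(y)\ge0$, inequality (9) gives $\|y\|\le n^{O(1)}$.

If $|z|_{H_j}\le c_0/2$, then (17) gives

$$\varphi_j(y_j+z)+\varphi_j(y_j-z)-2\varphi_j(y_j)\le C/\lambda.$$

By (9) again, $\|z\|\le n^{O(1)}$. So $H_j$ and $m_j$ have polynomially bounded norms, and so do the table points. ∎

### E. Complexity bound

*Theorem 12:* Fix $w\ge1$. Let (1) be monotone, with a given partition into $k$ blocks of size at most $b$ and of width at most $w$. Let $(x^0,s^0)$ be strictly feasible with $\sigma(x^0,s^0;\mu^0)\le1/2$, and let $0<\varepsilon\le n\mu^0/2$. The algorithm of Section IV returns a strictly feasible pair with $x^Ts\le\varepsilon$ after

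$$O\!\left(\left(\sqrt k+\sqrt b\;k^{\frac12-\frac1{8w+2}}\right)\log^2n\,\log\frac{n\mu^0}\varepsilon\right)$$

Newton steps, each on a linear system of order $O(kb)$.

*Proof:* For large $C_3$, Lemma 11 shows that the inner loop ends with $F(y)\le\min_WF+\alpha$. By Lemma 4, the condition $\sigma\le1/2$ is restored at $\mu/2$. This condition implies $x^Ts\le9n\mu/4$, so there are $O(\log(n\mu^0/\varepsilon))$ outer iterations.

Consider one of them. Since $\lambda_1/\lambda_0=n^{O(1)}$, it has $J=O(\sqrt k\log n)$ master steps. In each step the ages of the tables grow in total by

$$\sum_j(\ell_j+\gamma)\le\sqrt k\,(\|\ell\|+\gamma\sqrt k)\le\sqrt k.$$

A table is replaced only when its age exceeds 1. Hence at most $k+J\sqrt k=O(k\log n)$ tables are made, with $O(kT^{4w}\log n)$ entries in all.

Tables are made on at most $\lceil J/T\rceil$ occasions, and each occasion has at most one incomplete batch. The number of batches, including the final one, is therefore

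$$O\big((T^{4w}+\sqrt k/T)\log n\big)=O\big(k^{\frac12-\frac1{8w+2}}\log n\big).$$

By Lemmas 3 and 11, each batch takes $O(\sqrt b\log n)$ Newton steps. Adding the $J$ master steps proves the theorem. ∎

Without a partition, the sign information in Lemma 1 still improves the constant of [1]. Refinements of this kind are familiar for the classic direction [16].

*Theorem 13:* Let (1) be any monotone LCP, let $(x^0,s^0)$ be strictly feasible with $\sigma(x^0,s^0;\mu^0)\le\sqrt3/2$, and let $0<\varepsilon<n\mu^0$. Put $\delta=1/(\sqrt{2n}+2)$ and $\theta=1-(1-\delta)^2$. Alternate the full step (3) for $t=\sqrt\mu\,e$ with the update $\mu:=(1-\theta)\mu$. Then $x^Ts\le\varepsilon$ after at most

$$1+\left\lceil\left(\sqrt{n/2}+1\right)\log\frac{n\mu^0}\varepsilon\right\rceil$$

steps.

*Proof:* Suppose $\sigma\le\sqrt3/2$. By Lemma 1, the step is strictly feasible, and $u=e-\sqrt{x^+s^+/\mu}$ satisfies $u\ge0$ and $\|u\|\le1/2$. After the update the proximity is $\|u-\delta e\|/(1-\delta)$. Since $u\ge0$ and $\delta\le2/5$,

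$$\|u-\delta e\|^2\le\tfrac14+n\delta^2=\tfrac14+\tfrac12(1-2\delta)^2\le\tfrac34(1-\delta)^2.$$

So $\sigma\le\sqrt3/2$ is maintained. After $i\ge1$ steps, $u\ge0$ gives

$$x^Ts\le n\mu^0(1-\theta)^{i-1}\le n\mu^0\exp(-2\delta(i-1)),$$

and $1/(2\delta)=\sqrt{n/2}+1$. ∎

## VI. BANDED AND TREE-LIKE PROBLEMS

The *graph* of $(M,N)$ joins two distinct indices $i,i'$ if one of $M_{ii'},M_{i'i},N_{ii'},N_{i'i}$ is nonzero.

*Corollary 14:* Let (1) be monotone, with the starting point and $\varepsilon$ as in Theorem 12. Assume one of the following.

(a) $M_{ii'}=N_{ii'}=0$ for $|i-i'|>\beta$, with $\beta\ge1$ fixed. Put $w=4\beta$.

(b) A tree decomposition of the graph, of fixed width $\tau$ and with $O(n)$ nodes, is given. Put $w=6(\tau+1)$.

Then a strictly feasible pair with $x^Ts\le\varepsilon$ is found in

$$O\!\left(n^{\frac12-\frac1{8w+4}}\log^2n\,\log\frac{n\mu^0}\varepsilon\right)$$

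Newton steps on systems of order $O(n)$. In case (a), each step takes $O(n)$ arithmetic operations.

*Proof:* Put $b=\lceil n^{1/(4w+2)}\rceil$. By Theorem 12, it suffices to find a partition of width at most $w$ into $k=O(n/b)$ blocks of size at most $b$.

(a) Take consecutive intervals. At most $4\beta$ equations involve both an interval and its complement. Let $U_j$ be the corresponding coordinate subspace.

For the cost, note that $W=\{y:\sum_jE_jR_j^Ty_j=0\}$, and that the columns of $E_jR_j^T$ lie in $U_j$. With multipliers for these equations, (13) has bounded bandwidth. The Newton systems of Lemma 3, written with multipliers, are banded apart from $O(1)$ dense rows and columns. Running sums for those rows and copies of the variables of those columns make them banded. Elimination solves all these systems in linear time.

(b) By duplicating bags, make the tree rooted and binary, and assign the indices to distinct nodes whose bags contain them. The tree still has $O(n)$ nodes.

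Working upward, mark a node whenever the unmarked component rooted at it exceeds $b$ nodes. Then also mark all lowest common ancestors of marked nodes. There are $O(n/b)$ marks. Each unmarked component has at most $b$ nodes and is adjacent to at most two marked nodes. As blocks, take the nonempty index sets assigned to the components and to the marked nodes.

For each block $S$, every edge leaving $S$ meets a set $X$ contained in at most two bags. Subscripts below select rows and columns. We have

$$\operatorname{rank}[M_{S^c,S},N_{S^c,S}]\le2|X\cap S|+|X\setminus S|,$$

and the analogous bound holds with $S$ and $S^c$ exchanged. Hence

$$\operatorname{rank}E_S+\operatorname{rank}E_{S^c}\le n+3|X|.$$

By (2), $M-N$ is nonsingular, so $[M,N]$ has rank $n$. The intersection in (4) therefore has dimension at most $3|X|\le6(\tau+1)$. ∎

In case (a), forming the $R_j$ and $K_j$ costs $O(nb^2)$ operations per outer iteration, which is below the cost allowed for the Newton steps. For tridiagonal $M$ and $N$, the exponent of $n$ in the step count is $17/36$. No rank condition, symmetry, sign pattern or diagonal dominance is needed.

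## VII. CONCLUSION

Starting from a well-centered strictly feasible point, monotone horizontal LCPs of fixed bandwidth or treewidth can be solved with $O(n^{1/2-c}\log^2n)$ Newton steps per digit, for some $c>0$ depending on the width. The steps solve auxiliary systems of order $O(n)$. The saving comes from Lemma 9, which confines the next $T$ iterates of each block to a region small enough to tabulate.

The gain in the exponent is small and the constants grow quickly with the width, so we make no claim of practical efficiency. For unstructured problems we improved only the constant of [1]. It remains open whether the gain can be made independent of the bandwidth.
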